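# Global Weak Solutions for Crystal Surface Evolution in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the crystal surface evolution equation $\partial_th=\Delta e^{-\beta\Delta_1h}$ on the torus has a global weak solution for every initial height of bounded variation, in every dimension and for every $\beta>0$. As in the existing theory for the $p$-Laplacian with $1<p\le2$, the exponent is a measure and the exponential acts on its absolutely continuous part. The new difficulty at $p=1$ is that the exponent is multivalued on facets, where approximate solutions may oscillate in time. We overcome it by showing that the adatom densities compatible with a given surface form a convex set. Our solutions are subsequential limits of an implicit scheme, and they satisfy an energy inequality and a minimum principle. They have a facet at their maximum at almost every time, and they become flat in finite time if the initial height is bounded below. In dimensions $d\le4$, after rescaling time, they converge to the $H^{-1}$ total variation flow as $\beta\to0$. We do not prove uniqueness, or that the singular part of the exponent inside facets is confined to the zero set of the density.

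**AMS subject classifications.** 35D30, 35K67, 35R70, 49Q20, 65M12, 82C24

## 1. Introduction

Below the roughening temperature, a crystal surface consists of terraces separated by atomic steps, and it relaxes by shortening these steps. Let $h(x,t)$ be its height over the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The steps are the level sets of $h$, and the free energy in thermal units is
$$\mathcal E(h)=\beta\|h\|_{TV}=\beta\int_{\mathbb T^d}|\nabla h|,$$
where $\beta>0$ is the inverse temperature. Its first variation is the chemical potential $\mu=-\beta\Delta_1h$, with $\Delta_1h=\nabla\cdot(\nabla h/|\nabla h|)$. The Gibbs–Thomson relation gives the adatom density $\rho=e^\mu$, and diffusion of adatoms leads to
$$\partial_th=\Delta e^{-\beta\Delta_1h}.\tag{1.1}$$
Liu, Lu, Margetis, and Marzuola [15] related this equation to step flow and to the broken-bond models of [14, 17]. By a formal construction in one dimension, they predicted that maxima and minima evolve very differently.

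Most rigorous work replaces the exponential by its linearization. After rescaling time, this gives the $H^{-1}$ total variation flow
$$\partial_th=\Delta(-\Delta_1h).\tag{1.2}$$
This flow is well posed by monotone operator theory, may create jumps [11], and flattens in finite time for $d\le4$ [12]. However, it is invariant under $h\mapsto-h$. Craig, Liu, Lu, Marzuola, and Wang [8] kept the exponential, viewed (1.1) as a weighted $H^{-1}$ gradient flow, and built a numerical method on this structure. They posed the problem of finding a notion of weak solution for (1.1) and proving that such solutions exist.

More is known when $\Delta_1$ is replaced by $\Delta_p$. For $p=2$, Liu and Xu [16] and Gao, Liu, and Lu [10] constructed global solutions. They found that the exponent must be allowed to have a negative singular part, which the exponential does not see. Price and Xu [20] proved existence in this sense for $1<p\le2$. For energies with facets, Xu [24] treated a single time step with an additional $p$-Laplacian term. Gao [9] treated monotone one-dimensional profiles for a logarithmically corrected energy and a different mobility. We know of no existence theorem for (1.1) with $d\geq2$, although $d=2$ is the physical case.

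There is a specific obstruction at $p=1$. The energy estimate controls $\nabla\sqrt\rho$ but says nothing about the time dependence of $\rho$. For $p>1$, the height determines $\mu$, and compactness of $h$ can be transferred to $\rho$. For $p=1$, the height does not determine $\mu$ on facets, and a facet is present at almost every time. Approximate densities may therefore oscillate in time while the heights converge. Since $\mu\mapsto-\Delta e^\mu$ is not monotone, Minty's argument does not identify their limit.

Our main observation, Proposition 2.5, is that these oscillations need not be excluded. With the above convention on singular parts, *the multivalued operator $e^{-\beta\Delta_1h}$ has convex values*. Given two chemical potentials for the same surface, we decompose the difference of their vector fields into curves, and we stop each curve on a fixed null set. This raises the absolutely continuous part of one potential toward that of the other, and pays for the change with a negative singular measure. The result is reminiscent of Alberti's theorem on prescribing the absolutely continuous part of a gradient [1], but here a pointwise constraint on the vector field must be preserved.

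In section 2 we prove this convexity and define weak solutions. We also single out *dissipative* solutions, which satisfy an energy inequality that accounts for any oscillations. In section 3 we prove our main result, Theorem 3.2: for every $d\ge1$, $\beta>0$, and initial height in $BV(\mathbb T^d)$, an implicit scheme converges along a subsequence to a global dissipative solution. Each step is constructed from the weighted $H^{-1}$ step of [8], with the mobility chosen self-consistently.

In section 4 we establish an asymmetry between maxima and minima. Every weak solution has a facet at its maximum at almost every time, of measure at least $c|\log t|^{-d}$ for most small $t$. The solutions of Theorem 3.2 flatten in finite time, in every dimension, if the initial height is bounded below. For $d\geq4$ this hypothesis cannot be dropped, because sufficiently deep pits never fill. In section 5 we check the solution concept against earlier models. For $d\le4$, all dissipative solutions approach the solution of (1.2) as $\beta\to0$. Sufficiently regular ones obey the facet law of [15], provided no facet rises too fast.

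Several questions remain open. We do not prove uniqueness, or pinning of minima for bounded data. Inside facets, we show that oscillations and singular parts are absent only under the hypotheses of Proposition 5.2. In general, the singular part there may charge points where $\rho>0$. Finally, our scheme is fully implicit, and we make no claim about the limit of the mollified semi-implicit scheme of [8].

## 2. Crystal height evolution as a differential inclusion

Heights are normalized to have mean zero, and $\varphi_\epsilon$ is a standard radial mollifier. Unless stated otherwise, constants $c,C>0$ depend only on $d$ and $\beta$. We write $\mu_\parallel$ for the density of the absolutely continuous part of a measure $\mu$. For a set $A$, we write $P(A)$ for its perimeter and $A^1$ for its set of points of density one.

We use standard facts about $BV$ from [2]. These include the coarea formula and the isoperimetric inequality
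$$P(A)\ge c_d\min\{|A|,1-|A|\}^{1-1/d},\qquad 0<|A|<1.$$
If $P(A)<\infty$, then $|D1_A|(A^1)=0$. Moreover, $\varphi_\epsilon*1_A$ tends to $1$ on $A^1$, and to $0$ or $1/2$ at $\mathcal H^{d-1}$-a.e. other point. We also use that, if the divergence of a bounded vector field is a measure, it vanishes on $\mathcal H^{d-1}$-null sets [6].

### 2.1. The 1-Laplacian as a measure

We represent $\beta\nabla h/|\nabla h|$ by a vector field $z$, and we write $\mu_z:=-\nabla\cdot z$.

**Definition 2.1.** Let $\mathcal Z$ be the set of $z\in L^\infty(\mathbb T^d;\mathbb R^d)$ such that $|z|\le\beta$ and $\mu_z\le f$ for some $f\in L^1$. Thus $\mu_z$ is a measure with nonpositive singular part. We say that $z\in\mathcal Z$ *calibrates* a set $A$ if
$$\mu_z(A^1)=\beta P(A)<\infty.$$
For $h\in L^1$, let $\mathcal Z(h)$ be the set of $z\in\mathcal Z$ that calibrate $\{h>s\}$ for every $s\in\mathbb R$.

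The use of $A^1$ corresponds to the one-sided pairings of Scheven and Schmidt [22]. The approximation in the next lemma follows Chen, Torres, and Ziemer [7].

**Lemma 2.2** (characterization of calibrations). *Let $z\in\mathcal Z$ with $\mu_z\le f\in L^1$, let $P(A)<\infty$, and set $g_\epsilon=(2\varphi_\epsilon*1_A-1)_+$. Then*
$$|\mu_z(A^1)|\le\beta P(A),\tag{2.1}$$
*and the following are equivalent:*

- (a) *$z$ calibrates $A$;*
- (b) *$\int(\beta|\nabla g_\epsilon|-z\cdot\nabla g_\epsilon)\to0$ as $\epsilon\to0$;*
- (c) *$\nabla\cdot(1_Az)=\beta|D1_A|-1_{A^1}\mu_z$;*
- (d) *$\beta|D1_A|\le\nabla\cdot(1_Az)+1_Af$.*

*Proof.* Let $\tilde g_\epsilon=\min\{2\varphi_\epsilon*1_A,1\}$. Both $g_\epsilon$ and $\tilde g_\epsilon$ tend to $1_A$ in $L^1$, and $\int|\nabla g_\epsilon|+\int|\nabla\tilde g_\epsilon|\le2P(A)$. By lower semicontinuity, $\int|\nabla g_\epsilon|\to P(A)$, and hence $|\nabla g_\epsilon|\rightharpoonup|D1_A|$ as measures. Also, $g_\epsilon\to1_{A^1}$ holds $\mathcal H^{d-1}$-a.e., and therefore $|\mu_z|$-a.e.

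We pass to the limit in $z\cdot\nabla g_\epsilon=\nabla\cdot(g_\epsilon z)+g_\epsilon\mu_z$. It follows that
$$\sigma:=\nabla\cdot(1_Az)+1_{A^1}\mu_z$$
is a measure with $|\sigma|\le\beta|D1_A|$ and total mass $\mu_z(A^1)=\lim\int z\cdot\nabla g_\epsilon$. This gives (2.1), and it shows that (a), (b), and (c) all mean $\sigma=\beta|D1_A|$.

Condition (d) reads $\beta|D1_A|\le\sigma+1_{A^1}(f-\mu_z)$. The last measure is nonnegative and singular with respect to $|D1_A|$, so (d) has the same meaning. ∎

**Lemma 2.3** (stability of calibrations).

1. *Suppose $z_n\in\mathcal Z$, $z_n\overset*\rightharpoonup z$, and $\mu_{z_n}\le f_n$ with $f_n\to f$ in $L^1$. Then $z\in\mathcal Z$. If $z_n$ calibrates $A_n$ and $1_{A_n}\to1_A$ in $L^1$, then $z$ calibrates $A$. If $z_n\in\mathcal Z(h_n)$ and $h_n\to h$ in $L^1$, then $z\in\mathcal Z(h)$.*
2. *If $z\in\mathcal Z$ calibrates $\{h>s\}$ for a dense set of $s$, then it calibrates $\{h>s\}$ and $\{h\ge s\}$ for all $s$.*
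3. *Let $z,z'\in\mathcal Z(h)$, and let $\theta:\mathbb T^d\to[0,1]$ be measurable. If $(1-\theta)z+\theta z'$ belongs to $\mathcal Z$, then it belongs to $\mathcal Z(h)$.*

*Proof.* In (1), we have $\mu_z\le f$ and $\beta P(A_n)\le\|f_n\|_1$, and condition (d) passes to the limit by lower semicontinuity. This proves the claims about $z$ and $A$. Item (2) follows by monotone approximation of the level. For the last claim in (1), note that $1_{\{h_n>s\}}\to1_{\{h>s\}}$ in $L^1$ whenever $|\{h=s\}|=0$.

For (3), the integrand in (b) is nonnegative and affine in $z$. For the combined field, it is therefore at most the sum of the integrands for $z$ and $z'$. ∎

If $h\in BV$ and $\mu_z\in L^d$, the coarea formula now shows that $z\in\mathcal Z(h)$ exactly when $\int\mu_zh=\mathcal E(h)$. Thus Definition 2.1 extends the usual subdifferential.

A *facet* of $h$ is a set $F_s=\{h=s\}$ of positive measure. We use the representative $\hat F_s=\{h\ge s\}^1\setminus\{h>s\}^1$. These sets are disjoint for different $s$. The next result shows that the chemical potential is multivalued only on facets. See [5] for related pointwise properties of $z$ when $\mu_z$ is a function.

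**Proposition 2.4** (uniqueness away from facets). *If $z,z'\in\mathcal Z(h)$, then $\mu_z-\mu_{z'}$ is concentrated on the union of the facets $\hat F_s$, and it gives mass zero to each of them.*

*Proof.* Let $N$ be the complement of the union of the facets. We first show that $|z|=\beta$ a.e. on $N$.

Let $x$ be a density point of $N$ and a Lebesgue point of $z$ and of $f=(\mu_z)_\parallel$. For small $r$, the function $s\mapsto|\{h>s\}\cap B_r(x)|/|B_r|$ has jumps of size at most $1/4$. Hence it takes a value in $[1/4,3/4]$. Let $A$ be the corresponding superlevel set.

Choose a smooth $\phi$ with $1_{B_r(x)}\le\phi\le1_{B_{2r}(x)}$ and $|\nabla\phi|\le2/r$. By the relative isoperimetric inequality, $p:=\int\phi\,d|D1_A|\ge cr^{d-1}$. Condition (d) gives
$$\beta p\le-\int_Az\cdot\nabla\phi+\int_A\phi f=z(x)\cdot\int\phi\,dD1_A+o(r^{d-1})\le|z(x)|\,p+o(r^{d-1}).$$
Thus $|z(x)|=\beta$. The same holds for $(z+z')/2\in\mathcal Z(h)$, so $b:=z-z'$ vanishes a.e. on $N$.

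We apply (c) to $\{h\ge s\}$ and $\{h>s\}$, for both fields, and subtract. This gives $\nabla\cdot(1_{F_s}b)=1_{\hat F_s}\nabla\cdot b$, and in particular this measure has total mass zero. Since $b=\sum_s1_{F_s}b$, summing over the facets completes the proof. ∎

### 2.2. Convexity of the exponential of the 1-Laplacian

We use Smirnov's decomposition theorem [23]; see [19] for a version in metric spaces, which covers the torus. For a simple Lipschitz curve $\gamma:[0,1]\to\mathbb T^d$, let $[\gamma]$ be the vector measure $\phi\mapsto\int_0^1\phi(\gamma)\cdot\gamma'\,dt$. Then $\nabla\cdot[\gamma]=\delta_{\gamma(0)}-\delta_{\gamma(1)}$.

The theorem states the following. If $b$ and $\nabla\cdot b$ are finite measures, there exist a divergence-free vector measure $b_0$ and a finite nonnegative measure $\eta$ on simple Lipschitz curves such that
$$b=b_0+\int[\gamma]\,d\eta,\qquad|b|=|b_0|+\int|[\gamma]|\,d\eta.\tag{2.2}$$
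Furthermore, the image of $\eta$ under $\gamma\mapsto\gamma(0)$ is $(\nabla\cdot b)_+$.

**Proposition 2.5** (hidden convexity). *Let $z_0,z_1,z_2,\ldots\in\mathcal Z(h)$ and $f\in L^1$. Suppose that, for a.e. $x$, there is $j\ge1$ with*
$$(\mu_{z_0})_\parallel(x)\le f(x)\le(\mu_{z_j})_\parallel(x).$$
*Then there exists $z\in\mathcal Z(h)$ with $(\mu_z)_\parallel=f$. In particular, the set $\{\exp((\mu_z)_\parallel):z\in\mathcal Z(h)\}$ is convex.*

*Proof.* **Step 1.** Let $z,z'\in\mathcal Z(h)$, and let $a$ be a function with $0\le a\le((\mu_{z'})_\parallel-(\mu_z)_\parallel)_+$. We construct $z''\in\mathcal Z(h)$ such that
$$\mu_{z''}=\mu_z+a-\sigma,\qquad\sigma\ge0\text{ singular}.\tag{2.3}$$

We apply (2.2) to $b=z-z'$, whose divergence is $\mu_{z'}-\mu_z$. Let $n$ be a Borel unit vector field with $b=n|b|$. Since there is no cancellation in (2.2), we have $[\gamma]=n|[\gamma]|$ for $\eta$-a.e. $\gamma$. By the bound on $a$, we may write $a\,dx=\omega\,(\nabla\cdot b)_+$ with $\omega$ Borel and $0\le\omega\le1$.

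Let $N_1,N_2,\ldots$ enumerate the closed null sets $\{x_i=q\}$, where $1\le i\le d$ and $q$ is rational. Every nonconstant curve meets one of them. Given $\gamma$, choose the least $k$ such that $\gamma$ meets $N_k$, and let $\tilde\gamma$ be the part of $\gamma$ up to its first visit to $N_k$. This is a Borel rule, so we may define
$$\tilde b=\int\omega(\gamma(0))\,[\tilde\gamma]\,d\eta.$$
Then $\tilde b=nm$ for a measure $m$ with $0\le m\le|b|\,dx$. Hence $\tilde b=\theta b$ for a function $\theta$ with $0\le\theta\le1$. Moreover, $\nabla\cdot\tilde b=a-\sigma$, where $\sigma\ge0$ is concentrated on $\bigcup_kN_k$.

The field $z''=z-\tilde b=(1-\theta)z+\theta z'$ satisfies (2.3). It belongs to $\mathcal Z(h)$ by Lemma 2.3(3).

**Step 2.** Let $S_j$ be the set on which $j\geq1$ is the first index with $f\le(\mu_{z_j})_\parallel$, and let $a_j=1_{S_j}(f-(\mu_{z_0})_\parallel)$. Starting from $w_0=z_0$, we define $w_j$ by applying Step 1 to $(w_{j-1},z_j,a_j)$. This is allowed because the earlier steps do not change the absolutely continuous part on $S_j$. We obtain
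$$\mu_{w_j}=\mu_{z_0}+\sum_{i\le j}(a_i-\sigma_i)\le f.$$
Divergences have total mass zero, so $\sigma_i(\mathbb T^d)=\|a_i\|_1$, and these numbers are summable. By Lemma 2.3(1), any weak-$*$ limit point $z$ of $(w_j)$ lies in $\mathcal Z(h)$. It satisfies $(\mu_z)_\parallel=(\mu_{z_0})_\parallel+\sum_ia_i=f$.

For the last claim, let $f_i=(\mu_{z_i})_\parallel$ and $0<\alpha<1$. The function $f=\log(\alpha e^{f_1}+(1-\alpha)e^{f_2})$ lies between $\alpha f_1+(1-\alpha)f_2$ and $\max\{f_1,f_2\}$. We may therefore take $z_0=\alpha z_1+(1-\alpha)z_2$. ∎

### 2.3. Weak solutions for crystal surface evolution

The following is the counterpart for $p=1$ of the definition of Price and Xu [20].

**Definition 2.6.** A pair $(h,\rho)$ is a *weak solution* of (1.1) with initial data $h_0$ if

1. $h\in C([0,\infty);L^1)\cap L^\infty(0,\infty;BV)$, $\rho\geq 0$, and $\sqrt\rho\in L^2(0,T;H^1)$ for all $T>0$;
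2. $h(t)-h_0=\Delta\int_0^t\rho(s)\,ds$ in distributions, for all $t\geq0$;
3. for a.e. $t$, there is $z(t)\in\mathcal Z(h(t))$ with $\rho(t)=\exp((\mu_{z(t)})_\parallel)$.

As Proposition 2.5 suggests, this definition leaves considerable freedom on facets. The solutions we construct satisfy a stronger condition. It is phrased in terms of densities $u^2$ for which the singular part of the potential lives only where $u$ vanishes.

**Definition 2.7.** Let $\mathcal S(h)$ be the set of nonnegative $u\in H^1$, with $\log u\in L^1$, such that some $z\in\mathcal Z(h)$ satisfies
$$\mu_z=2\log u-\nu,\qquad\nu\ge0,\qquad\lim_{\epsilon\to0}\int\varphi_\epsilon*u\,d\nu=0.\tag{2.4}$$
The *dissipation* is $\mathcal D(h,u)=4\|\nabla u\|_2^2$ if $u\in\mathcal S(h)$, and $\mathcal D(h,u)=+\infty$ otherwise.

By Fatou's lemma, $\nu$ is concentrated on $\{\liminf_n\varphi_{1/n}*u=0\}$. This set is Lebesgue null, so $u^2=\exp((\mu_z)_\parallel)$.

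**Definition 2.8.** A weak solution is *dissipative* if there is a Borel family $(\pi_t)_{t>0}$ of probability measures on $L^2(\mathbb T^d)$ such that $\rho(t)=\int u^2\,d\pi_t(u)$ for a.e. $t$, and
$$\mathcal E(h(t))+\int_0^t\!\!\int\mathcal D(h(s),u)\,d\pi_s(u)\,ds\le\mathcal E(h_0)\qquad\text{for all }t\ge0.\tag{2.5}$$

In particular, $\pi_t$ is concentrated on $\mathcal S(h(t))$ for a.e. $t$. Young measures on function spaces were used in a similar way for nonconvex gradient flows by Rossi and Savaré [21].

## 3. An implicit scheme for crystal surface evolution

### 3.1. Definition of the implicit scheme

Given $\tau>0$ and $h^0=h_0$, we seek $h^{n+1}\in BV$ and $u^{n+1}\in H^1$ such that
$$\frac{h^{n+1}-h^n}\tau=\Delta\big[(u^{n+1})^2\big],\qquad u^{n+1}\in\mathcal S(h^{n+1}),\tag{3.1}$$
$$\mathcal E(h^{n+1})+\tau\mathcal D(h^{n+1},u^{n+1})\le\mathcal E(h^n),\qquad h^{n+1}\ge\operatorname{ess\,inf}h^n.\tag{3.2}$$

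**Proposition 3.1.** *For every $\tau>0$ and every $h^n\in BV(\mathbb T^d)$ with mean zero, the problem (3.1)–(3.2) has a solution.*

We define $(h_\tau(t),u_\tau(t))=(h^n,u^n)$ for $t\in((n-1)\tau,n\tau]$, and $h_\tau(0)=h_0$.

### 3.2. Convergence of the implicit scheme to a weak solution

We can now state the existence theorem.

**Theorem 3.2.** *Let $d\ge1$ and $\beta>0$, and let $h_0\in BV(\mathbb T^d)$ have mean zero. Then (1.1) has a global dissipative weak solution $(h,\rho)$ with initial data $h_0$, and it satisfies $h\ge\operatorname{ess\,inf}h_0$.*

*More precisely, every sequence of solutions of (3.1)–(3.2) with $\tau\to0$ has a subsequence along which $h_\tau(t)\to h(t)$ in $L^1$ for all $t\geq0$, where $(h,\rho)$ is such a solution.*

**Remark 3.3** (no relaxation away from facets). Proposition 2.4 applies at almost every time. Outside the facets of $h(t)$, it gives $\rho(t)=u^2$ for every $u\in\mathcal S(h(t))$, and the singular part of $\mu_{z(t)}$ there is carried by the zero set of $u$.

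**Remark 3.4** (measurability in time). The field $z(t)$ can be chosen measurably. Equip $\{|z|\le\beta\}$ with the weak-$*$ topology. Condition (3) of Definition 2.6 says that $\log\rho(t)-\mu_z$ is a nonnegative singular measure, and that Lemma 2.2(d) holds with $f=\log\rho(t)$ and $A=\{h(t)>s\}$ for all rational $s$. These are Borel conditions on $(t,z)$, so von Neumann's selection theorem applies.

### 3.3. Proof of convergence of the implicit scheme

We begin with two lemmas on a slightly perturbed form of (2.4):
$$\begin{gathered}0\le u\in H^1,\qquad\log u\in L^1,\qquad|z|\le\beta,\qquad\mu_z=2\log u+e-\nu,\\0\le e\in L^2,\qquad\nu\ge0,\qquad\lim_{\epsilon\to0}\int\varphi_\epsilon*u\,d\nu=0.\end{gathered}\tag{3.3}$$
The first lemma uses the bound on $z$ to prevent the density from concentrating.

**Lemma 3.5** (estimates for the density). *Assume (3.3). For every bounded Lipschitz function $F:[0,\infty)\to\mathbb R$,*
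$$\int F(u)(2\log u+e)-F(0)\,\nu(\mathbb T^d)=\int z\cdot\nabla F(u).\tag{3.4}$$
*For every $\lambda>1$,*
$$\|(u-\lambda)_+\|_2\le\frac\beta{\log\lambda}\|\nabla u\|_2.\tag{3.5}$$
*If $e=0$, then also*
$$0\le2\int(u-1)\le4\|u-1\|_2^2+8\beta\|u-1\|_2\|\nabla u\|_2.\tag{3.6}$$

*Proof.* We test $\mu_z$ with $F(\varphi_\epsilon*u)$. These functions converge to $F(u)$ boundedly a.e. and weakly in $H^1$. They also satisfy $|F(\varphi_\epsilon*u)-F(0)|\le\operatorname{Lip}(F)\,\varphi_\epsilon*u$. Letting $\epsilon\to0$ gives (3.4).

Let $G=\min\{(u-\lambda)_+,k\}$, and take $F(u)=G^2$. Then $2\log\lambda\,\|G\|_2^2\le2\beta\|G\|_2\|\nabla u\|_2$. Letting $k\to\infty$ gives (3.5).

If $e=0$, then $2\int\log u=\nu(\mathbb T^d)$, so
$$2\int(u-1)=\int2(u-1-\log u)+\nu(\mathbb T^d)\geq0.$$
The integrand on the right is at most $4(u-1)^2$ where $u\ge1/4$, and at most $2|\log u|$ elsewhere. Take $F=-1$ on $[0,1/4]$, $F=0$ on $[1/2,\infty)$, and $F$ affine in between. Then (3.4) yields
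$$\int_{\{u<1/4\}}2|\log u|+\nu(\mathbb T^d)\le4\beta\int_{\{u<1/2\}}|\nabla u|\le8\beta\|u-1\|_2\|\nabla u\|_2.$$
This proves (3.6). ∎

**Lemma 3.6** (closure). *Let $(u_n,z_n,e_n,\nu_n)$ satisfy (3.3), with $z_n\in\mathcal Z(h_n)$. Suppose $h_n\to h$ in $L^1$, $u_n\rightharpoonup u$ in $H^1$, and $e_n\to0$ in $L^2$. Then $u\in\mathcal S(h)$. In particular, $\mathcal D$ is lower semicontinuous on $L^1\times L^2$.*

*Proof.* Along a subsequence, $z_n\overset*\rightharpoonup z$. For each $\delta>0$, we have $\mu_{z_n}\le2\log(u_n+\delta)+e_n$, and the right side converges in $L^2$. By Lemma 2.3(1), $z\in\mathcal Z(h)$ and $\mu_z\le2\log(u+\delta)$. In particular, $\int\log(u+\delta)\ge0$. Letting $\delta\to0$, we find that $\log u\in L^1$ and $\nu:=2\log u-\mu_z\ge0$.

The measures $\mu_{z_n}$ have total mass zero and bounded positive parts, so they are bounded in total variation. Hence $\nabla\Delta^{-1}\mu_{z_n}$ is precompact in $L^1$. It is also bounded in $L^4$, by the Calderón–Zygmund inequality. As in Murat's lemma [18], it follows that $\mu_{z_n}\to\mu_z$ strongly in $H^{-1}$.

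Taking $F(r)=\min\{r,k\}$ in (3.4) and letting $k\to\infty$ gives $\int z_n\cdot\nabla u_n=\int u_n(2\log u_n+e_n)$. We may pass to the limit on both sides, so
$$\int z\cdot\nabla u=2\int u\log u.$$
Finally,
$$\int\varphi_\epsilon*u\,d\nu=2\int(\varphi_\epsilon*u)\log u-\int z\cdot\nabla(\varphi_\epsilon*u).$$
We use $L^2$ convergence where $\log u>0$ and Fatou's lemma where $\log u<0$. The upper limit of the right side is then at most zero, which proves (2.4). ∎

*Proof of Proposition 3.1.* **Step 1: a self-consistent mobility.** For $k\in\mathbb N$, define
$$g_k=\varphi_{1/k}*h^n,\qquad M_k(r)=e^{\min\{r,k\}}+\frac1k,\qquad\Phi_k(r)=1+\int_0^rM_k.$$
Let $K=\{\mu\in H^1:\mu=\mu_z\text{ for some }z\text{ with }|z|\le\beta\}$. This is a closed convex set of functions with mean zero, and it contains $0$. Given $\hat\mu\in L^2$, let $\mu$ be the unique minimizer over $K$ of
$$\frac\tau2\int M_k(\hat\mu)|\nabla\mu|^2-\int\mu g_k.$$
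This is the dual of the weighted $H^{-1}$ minimization in [8], with mobility $M_k(\hat\mu)$.

Comparison with $0$ gives $\|\nabla\mu\|_2^2\le2k\mathcal E(h^n)/\tau$. For two inputs $\hat\mu$ and $\hat\mu'$, the variational inequalities give
$$\|\nabla(\mu'-\mu)\|_2\le k\,\|(M_k(\hat\mu')-M_k(\hat\mu))\nabla\mu\|_2.$$
Thus $\hat\mu\mapsto\mu$ is continuous on $L^2$ and has precompact range. By Schauder's theorem, it has a fixed point $\mu_k=\mu_{z_k}$.

Set $h_k=g_k+\tau\Delta\Phi_k(\mu_k)\in H^{-1}$. The variational inequality says that $\langle h_k,\mu\rangle\le\langle h_k,\mu_k\rangle$ for all $\mu\in K$. Taking $\mu=\mu_z$ with $z$ smooth shows that $h_k\in BV$ and $\mathcal E(h_k)\le\langle h_k,\mu_k\rangle$. Consequently,
$$\mathcal E(h_k)+\tau\int M_k(\mu_k)|\nabla\mu_k|^2\le\int\mu_kg_k\le\mathcal E(h^n).\tag{3.7}$$

Next, let $A_s^\epsilon=\{\varphi_\epsilon*h_k>s\}$. By the coarea formula,
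$$\int_{\mathbb R}\Big(\beta P(A^\epsilon_s)-\int_{A^\epsilon_s}\mu_k\Big)ds\le\mathcal E(h_k)-\langle\varphi_\epsilon*h_k,\mu_k\rangle.$$
The integrand is nonnegative by (2.1), and the right side has a nonpositive limit as $\epsilon\to0$. By Fatou's lemma and lower semicontinuity of the perimeter, $z_k$ calibrates $\{h_k>s\}$ for a.e. $s$. Hence $z_k\in\mathcal Z(h_k)$.

**Step 2: the minimum principle.** The function $\Phi_k^{-1}$ is concave and has a bounded continuous derivative. Also, $\Delta\Phi_k(\mu_k)\in L^1$. Mollifying $\Phi_k(\mu_k)$, applying the chain rule, and passing to the limit gives
$$\Delta\mu_k\le q:=\frac{h_k-g_k}{\tau M_k(\mu_k)}\in L^1$$
in distributions.

Suppose that $s<\operatorname{ess\,inf}h^n$ and that $B=\{h_k\le s\}$ has positive measure. Then $q<0$ on $B$. Consider the continuous function $G(y)=\int_B\mu_k(x+y)\,dx$. By (2.1) and the calibration of $\{h_k>s\}$,
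$$G(y)\ge-\beta P(B)=G(0).$$
On the other hand, $\Delta G(y)\le\int_Bq(x+y)\,dx$. The right side is continuous in $y$ and negative at $y=0$. Thus $G$ is strictly superharmonic near a minimum point, which is impossible. Therefore $h_k\ge\operatorname{ess\,inf}h^n$.

**Step 3: removing the truncation.** Define $w_k(r)=e^{r/2}$ for $r\le k$, and $w_k(r)=e^{k/2}(1+(r-k)/2)$ for $r>k$. Set $u_k=w_k(\mu_k)$ and $E_k=\{u_k>e^{k/2}\}$. Since $1+r/2\le w_k(r)\le e^{r/2}$, we have
$$\mu_k=2\log u_k+e_k,\qquad0\le e_k\le2u_k1_{E_k}.$$
Furthermore,
$$4|\nabla u_k|^2\le M_k(\mu_k)|\nabla\mu_k|^2,\qquad\Big|\Phi_k(\mu_k)-\frac{\mu_k}k-u_k^2\Big|\le u_k^21_{E_k}.$$

By (3.7) and (3.5), $u_k$ is bounded in $H^1$ and $h_k$ is bounded in $BV$. Along a subsequence, $h_k\to h^{n+1}$ in $L^1$, and $u_k\to u^{n+1}$ weakly in $H^1$ and strongly in $L^2$. Then $u_k1_{E_k}\to0$ in $L^2$, so Lemma 3.6 gives $u^{n+1}\in\mathcal S(h^{n+1})$. Since $\mu_k/k=-\nabla\cdot z_k/k\to0$ in distributions, we obtain (3.1). Finally, (3.2) follows from (3.7) and Step 2. ∎

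*Proof of Theorem 3.2.* **Step 1: compactness.** Summing (3.2) gives
$$\mathcal E(h_\tau(t))+\int_0^t\mathcal D(h_\tau,u_\tau)\,ds\le\mathcal E(h_0).\tag{3.8}$$
By (3.5), for every measurable $I\subset(0,\infty)$ and every $\lambda>1$,
$$\int_I\|u_\tau\|_2^2\,dt\le2\lambda^2|I|+\frac{\beta^2\mathcal E(h_0)}{2\log^2\lambda}.\tag{3.9}$$
Thus the functions $t\mapsto\|u_\tau(t)\|_2^2$ are uniformly integrable on bounded intervals.

The heights $h_\tau(t)$ lie in a fixed compact subset of $L^1$. For $\phi\in C^2$ and $s<t$, they satisfy
$$\Big|\int\phi\,(h_\tau(t)-h_\tau(s))\Big|\le\|\Delta\phi\|_\infty\int_s^{t+\tau}\|u_\tau\|_2^2.$$
By the refined Arzelà–Ascoli theorem [3, Proposition 3.3.1], a subsequence satisfies $h_\tau(t)\to h(t)$ in $L^1$ for all $t$, with $h\in C([0,\infty);L^1)$. The lower bound in (3.2) passes to the limit.

**Step 2: the limit equation.** Let $\Pi_\tau$ be the image of Lebesgue measure on $[0,T]$ under the map
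$$t\mapsto(t,h_\tau(t),u_\tau(t))\in[0,T]\times L^1\times L^2.$$
These measures are tight, because $u_\tau$ is bounded in $L^2(0,T;H^1)$. By a diagonal argument, we may assume that they converge narrowly for every $T\in\mathbb N$. By Step 1, the limit disintegrates as $dt\otimes\delta_{h(t)}\otimes\pi_t$. Lemma 3.6 and (3.8) then give (2.5).

Set $\rho(t)=\int u^2\,d\pi_t$. For smooth $\phi$, the functional $u\mapsto\int u^2\Delta\phi$ is continuous on $L^2$. By (3.9), it is uniformly integrable with respect to the measures $\Pi_\tau$. Summing (3.1) and passing to the limit gives $h(t)-h_0=\Delta\int_0^t\rho$.

By the Cauchy–Schwarz inequality, $|\nabla\rho|^2\le4\rho\int|\nabla u|^2d\pi_t$. Hence $\sqrt\rho\in L^2(0,T;H^1)$.

**Step 3: the Gibbs–Thomson relation.** Fix a time $t$ such that $\int(\mathcal D(h(t),u)+\|u\|_2^2)\,d\pi_t<\infty$. Almost every $t$ has this property, and we drop $t$ from the notation.

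Let $u_1,u_2,\ldots$ be independent samples from $\pi$. Almost surely, the following hold:

- every $u_j$ belongs to $\mathcal S(h)$;
- $\rho_n:=\frac1n\sum_{j\le n}u_j^2\to\rho$ in $L^1$;
- for a.e. $x$, there is $j$ with $u_j(x)^2\ge\rho(x)$.

The second property is the strong law of large numbers in $L^1$. For the third, we use the jointly measurable representative $u(x)=\limsup_n\varphi_{1/n}*u(x)$. For a.e. $x$, the random variable $u(x)^2$ has mean $\rho(x)$, so it is at least $\rho(x)$ with positive probability. Independence and Fubini's theorem give the claim.

Fix such a sequence, and let $z_j\in\mathcal Z(h)$ be fields associated with $u_j$ by (2.4). The averages $\bar z_n=\frac1n\sum_{j\le n}z_j$ lie in $\mathcal Z(h)$. By concavity of the logarithm,
$$\mu_{\bar z_n}\le\log(\rho_n+\delta)\qquad\text{for all }\delta>0.$$
By Lemma 2.3(1), a weak-$*$ limit point $z_0$ lies in $\mathcal Z(h)$ and satisfies $\mu_{z_0}\le\log(\rho+\delta)$. Letting $\delta\to0$, as in Lemma 3.6, gives $\log\rho\in L^1$ and $\mu_{z_0}\le\log\rho$.

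Since $(\mu_{z_j})_\parallel=\log u_j^2$, Proposition 2.5 applies with $f=\log\rho$. It provides $z\in\mathcal Z(h)$ with $\rho=\exp((\mu_z)_\parallel)$. ∎

## 4. Facet formation and flattening

We first show that every weak solution distinguishes maxima from minima.

**Theorem 4.1.** *Let $(h,\rho)$ be a weak solution.*

1. *For a.e. $t$, the function $h(t)$ is essentially bounded above, and it attains its essential supremum on a facet of measure at least $c(1+\log\|\rho(t)\|_1)^{-d}$. In particular, this measure is at least $c|\log t|^{-d}$ for all $t\in(0,1/2)$ outside a set $I$ with $\int_Idt/t<\infty$.*
2. *Let $d\ge4$, and suppose that $h_0(x)\le-a|x|^{-2}$ near the origin for some $a>0$. Then, for every $t$, the function $h(t)$ is essentially unbounded below in every neighborhood of the origin.*

Data as in (2) exist in $BV(\mathbb T^d)$ for every $d\geq4$.

*Proof.* (1) Since $\int\log\rho\ge0$, Jensen's inequality gives $\|\rho\|_1\ge1$. Let $A=\{h(t)>s\}$, and suppose $0<|A|\le1/2$. By isoperimetry, calibration, and Jensen's inequality,
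$$c_d\beta|A|^{1-1/d}\le\beta P(A)\le\int_A\log\rho\le|A|\log\frac{\|\rho\|_1}{|A|}.$$
With $y=|A|^{-1/d}$, this reads $c_d\beta y\le\log\|\rho\|_1+d\log y$. Hence $y\le C(1+\log\|\rho\|_1)$.

Thus every superlevel set is either null or has at least the stated measure. Letting $s\to\infty$ shows that $h(t)$ is bounded above. Letting $s$ increase to the essential supremum produces the facet. For the last claim, take $I=\{t<1/2:\|\rho(t)\|_1>1/t\}$, together with a null set.

(2) Let $U=\int_0^t\rho\ge0$. If $h(t)\ge-b$ near the origin, then $\Delta U\ge a|x|^{-2}-b$ there. Hence
$$U-\frac a{d-2}\log|x|+\frac b{2d}|x|^2$$
is subharmonic, and so it is bounded above near the origin. This contradicts $U\ge0$. ∎

When the initial height is bounded below, the minimum principle leads to flattening in every dimension. For extinction estimates for (1.2), see [12, 13].

**Theorem 4.2.** *Let $h_0\in BV(\mathbb T^d)$ have mean zero and satisfy $h_0\ge-H$, where $H>0$. Then every limit of the scheme in Theorem 3.2 satisfies $h(t)\equiv0$ for $t\ge C(\mathcal E(h_0)+H)$.*

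**Lemma 4.3** (lower bound on the dissipation). *There is $\theta\in(0,1)$, depending only on $d$, such that*
$$\mathcal D(h,u)\ge c\min\{1,(\mathcal E(h)/H)^\theta\}$$
*for every $u$ and every $h\in BV$ with mean zero and $h\ge-H$.*

*Proof.* Let $u\in\mathcal S(h)$, with $z$ and $\nu$ as in (2.4), and set $X=\|\nabla u\|_2$. It suffices to consider $X\le X_0$, where $X_0=X_0(d,\beta)$ is small. Fix $q>2$ with $H^1\subset L^q$.

By (3.5) and (3.6), the mean $\bar u$ lies in $[1,\lambda+\beta X/\log\lambda]$ for every $\lambda>1$. Hence $\bar u-1$ and $\|u-1\|_2$ are as small as we wish when $X_0$ is small.

Let $\delta=c_d\beta/2$ and $S=\{|2\log u|>\delta/2\}$. For small $X_0$, we have $|u-\bar u|\ge c$ on $S$. The Sobolev inequality then gives $|S|\le CX^q$.

We apply (3.4) to a nondecreasing $F$ that vanishes where $|2\log r|\le\delta/2$ and equals $\pm1$ where $\pm2\log r\ge\delta$. This gives
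$$m:=\int_{\{|2\log u|\ge\delta\}}|2\log u|+\nu(\mathbb T^d)\le C\int_S|\nabla u|\le CX^{1+q/2}.$$
Every superlevel set $A$ of $h$ satisfies
$$\beta P(A)=\mu_z(A^1)=-\mu_z(\mathbb T^d\setminus A^1)\le\delta\min\{|A|,1-|A|\}+m\le\tfrac12\beta P(A)+m.$$
Thus $\beta P(A)\le2m$.

Next, we show that $h\le H$. The set $A=\{h>H\}$ has $|A|\le1/2$, because $h\ge-H$ and $\int h=0$. If $|A|>0$, then
$$c_d\beta|A|^{1-1/d}\le\beta P(A)\le2\|(\log u)_+\|_d\,|A|^{1-1/d}.$$
Since $\|(\log u)_+\|_d^d\le d!\,\|u-1\|_1$, this is impossible for small $X_0$.

The coarea formula now gives $\mathcal E(h)\le4Hm\le CHX^{1+q/2}$. The lemma follows with $\theta=4/(q+2)$. ∎

*Proof of Theorem 4.2.* By (3.2) and Lemma 4.3, the numbers $y_n=\mathcal E(h^n)/H$ satisfy
$$y_n+\frac{c\tau}H\min\{1,y_n^\theta\}\le y_{n-1}.$$
The steps with $y_n\ge1$ take total time at most $C\mathcal E(h_0)$. For $j\geq0$, the steps with $2^{-j-1}\le y_n<2^{-j}$ take total time at most $\tau+CH2^{-j(1-\theta)}$. Hence $y_n<2^{-J}$ whenever $n\tau>C(\mathcal E(h_0)+H)+J\tau$. We let $\tau\to0$, using lower semicontinuity of $\mathcal E$, and then let $J\to\infty$. ∎

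## 5. Consistency with earlier descriptions

### 5.1. The high temperature limit

Although we do not know whether dissipative solutions are unique, they all have the same limit as $\beta\to0$. We take $d\le4$, so that $BV\subset L^{4/3}\subset H^{-1}$ and (1.2) is well posed for all of our initial data.

**Theorem 5.1.** *Let $d\le4$, and let $h_0\in BV(\mathbb T^d)$ have mean zero. For each $\beta\in(0,1]$, let $h^\beta$ be any dissipative solution with initial data $h_0$. As $\beta\to0$, the functions $h^\beta(t/\beta)$ converge in $L^1$, locally uniformly in $t\ge0$, to the solution of (1.2) with initial data $h_0$.*

*Proof.* In this proof, constants are independent of $\beta$. Let $g^\beta(t)=h^\beta(t/\beta)$. For $u\in\mathcal S(g^\beta(t))$, set $w=2(u-1)/\beta$, and write $\mathbb E$ for the average with respect to $\pi_{t/\beta}$. Then
$$\|g^\beta(t)\|_{TV}+\int_0^t\mathbb E\|\nabla w\|_2^2\le\|h_0\|_{TV},\qquad\partial_tg^\beta=\Delta\Big(\mathbb Ew+\frac\beta4\mathbb Ew^2\Big).$$

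Estimate (3.5) with $\lambda=1+\beta$ gives $\|(w-2)_+\|_2\le2\|\nabla w\|_2$. Estimate (3.6) gives $0\le\int w\le3\beta\|w\|_{H^1}^2$. In particular, $\|w\|_{H^1}\le C(1+\|\nabla w\|_2)$, so $\int_0^T\mathbb E\|w\|_{H^1}^2$ is bounded for each $T$.

By the Arzelà–Ascoli argument used above, along a subsequence $g^\beta\to g$ in $C([0,T];L^1)$ and $\mathbb Ew\rightharpoonup W$ in $L^2(0,T;H^1)$. The limits satisfy $\partial_tg=\Delta W$ and $g(0)=h_0$.

The measure $w-\mu_z/\beta$ is nonnegative and has mass $\int w$. Hence, for smooth $\phi$,
$$\int w\phi\le\|\phi\|_{TV}+3\beta\|\phi\|_\infty\|w\|^2_{H^1}.$$
Calibration also gives $P(\{g^\beta>s\})\le\int_{\{g^\beta>s\}}w$. Let $T_k$ denote truncation at $\pm k$. Integrating over $|s|<k$, we obtain
$$\|T_kg^\beta\|_{TV}\le\int w\,(T_kg^\beta+k).$$

We average both inequalities, integrate them against nonnegative test functions of time, and let $\beta\to0$. For a.e. $t$, the first gives $\int W\phi\le\|\phi\|_{TV}$ for all smooth $\phi$, and in particular $\int W=0$. The second then gives $\|T_kg\|_{TV}\le\int W\,T_kg$ for all $k\in\mathbb N$.

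Since $W(t)\in L^4$, it follows that $\int W\phi\le\|\phi\|_{TV}$ for all $\phi\in BV$, with equality at $\phi=g(t)$. This says that $-\partial_tg\in L^2(0,T;H^{-1})$ belongs to the $H^{-1}$ subdifferential of the total variation at $g(t)$. That gradient flow is unique [4], so the whole family converges. ∎

### 5.2. The classical facet law

In the construction of [15], the chemical potential is continuous across facet edges, and $\Delta e^\mu$ is constant on each facet. We show that the energy inequality (2.5) enforces this law for regular solutions. There is a restriction on the speed of rising facets and none on descending facets.

**Proposition 5.2.** *Let $(h,\rho)$ be a dissipative solution with $h_0\in BV\cap H^{-1}$ and $\rho\in L^2(0,T;H^1)$. Suppose there is $\mu^*\in L^2(0,T;H^1)$ such that the following hold for a.e. $t\in(0,T)$:*

1. *$\mu^*(t)$ is Lipschitz and equals $\mu_{z^*}$ for some $z^*\in\mathcal Z(h(t))$.*
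2. *$h(t)$ is not constant, and its facets are, up to null sets, finitely many Lipschitz open sets $F_i$ with disjoint closures.*
3. *$\Delta e^{\mu^*}$ equals a constant $v_i$ in $F_i$, and*
$$v_i(5\ell^2+16\beta\ell)<4\min e^{\mu^*},$$
*where $\ell$ is the best constant in $\|\phi\|_2\le\ell\|\nabla\phi\|_2$ on $H_0^1(\bigcup_iF_i)$.*

*Then, for a.e. $t\in(0,T)$, the measure $\pi_t$ is the Dirac mass at $e^{\mu^*/2}$. In particular, $\rho=e^{\mu^*}$ and $\partial_th=\Delta e^{\mu^*}$.*

*Proof.* By the chain rule for convex functionals on $H^{-1}$ [4, Lemme 3.3],
$$\mathcal E(h_0)-\mathcal E(h(T))=\int_0^T\!\!\int\nabla\mu^*\cdot\nabla\rho.$$
Hence (2.5) gives $\int_0^T\int Q\,d\pi_t\,dt\le0$, where
$$Q=\int\big(4|\nabla u|^2-\nabla\mu^*\cdot\nabla u^2\big).$$

Let $u\in\mathcal S(h(t))$, with $z$ and $\nu$ as in (2.4), and set $y=ue^{-\mu^*/2}$. By Proposition 2.4, $y=1$ a.e. outside the facets, so $y-1\in H_0^1(F_i)$. The same proposition gives
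$$\int_{F_i}(y^2-1)\ge\int_{F_i}2\log y=\nu(\hat F_i)\ge0.$$
Expanding the square and integrating by parts, we find
$$Q=4\int e^{\mu^*}|\nabla y|^2+\int\nabla e^{\mu^*}\cdot\nabla y^2=4\int e^{\mu^*}|\nabla y|^2-\sum_iv_i\int_{F_i}(y^2-1).$$

The pair $(y,z-z^*)$ satisfies (3.3) with $e=0$ and with $2\beta$ in place of $\beta$. Therefore (3.6) gives
$$\sum_i\int_{F_i}(y^2-1)=\|y-1\|_2^2+2\int(y-1)\le(5\ell^2+16\beta\ell)\|\nabla y\|_2^2.$$
By hypothesis (3), $Q\geq0$, with equality only if $y\equiv1$. Since the integral of $Q$ is nonpositive, the conclusion follows. ∎
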